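# Counting the least absolute values Potts estimates of quantized scalar or circle-valued signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its model parameter varies, the least absolute values Potts estimator changes its number of jumps at finitely many values, the *knots*. We ask how many knots a quantized signal of length $N$ has and where they lie. We use unit weights and data on the integers or on a regular grid of at least four points on the circle, with distances measured in grid steps. The possible knots are exactly the fractions $k/(k+1)$ and the rationals $\gamma\ge1$. For $K$ levels, $3\le K\le N$, the largest possible number of knots has order $K^{1/3}N^{2/3}$. We then consider a signal with boundedly many jumps in i.i.d. grid-valued noise that has exponential tails, has $0$ as a median, and charges $0,\pm1$ and its medians. With probability tending to one, the number of knots has order $\log^2N$ if the median is unique, and order $N^{1/3}$ otherwise. On the line, the second case has the distribution-free asymptotics $\Gamma(2/3)N^{1/3}$. In both cases, the number of jumps per sample converges to a pure jump function of the parameter that is discontinuous at every possible knot.

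*Keywords:* Potts estimator; least absolute deviation; quantized data; circle-valued data; regularization path; devil's staircase.

## 1. Introduction

Measurements of piecewise constant signals are often recorded on a grid: intensities as integers, wind directions in whole degrees. A robust estimate of such a signal from data $y$ is a minimizer of the Potts functional
$$
P_\gamma(x)=\gamma\,\|\nabla x\|_0+\sum_{n=1}^N d(x_n,y_n). \tag{1}
$$
Here $\|\nabla x\|_0$ counts the jumps of $x$, and $d$ is the distance on the line or the arc length on the circle.

A suitable $\gamma>0$ is rarely known beforehand, so one inspects the estimates for all $\gamma$. The function $\phi(\gamma)=\min_xP_\gamma(x)$ is concave and piecewise linear. We call its points of non-differentiability *knots* and denote their number by $M=M(y)$. Equivalently, $\gamma$ is a knot if $P_\gamma$ has two minimizers with different numbers of jumps. Thus $M+1$ estimates are necessary and sufficient to cover all parameters.

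Storath, Weinmann & Unser (2017) showed that quantization makes a single estimate much cheaper to compute. For the number of knots they use the bound $M\le L$, where $L=\|\nabla y\|_0$, and for noisy data $L$ has order $N$ whether or not the data are quantized. This suggests a question: does quantization also reduce the number of estimates there are to choose from?

It does, by an amount that depends delicately on the noise. Take an integer-valued step signal with a fixed number of jumps, and add Gaussian noise. Without quantization, $M$ has order $N$. If the samples are rounded to the nearest integer, $M$ has order $\log^2N$. If they are rounded down, $M\sim1.354\ldots\cdot N^{1/3}$, whatever the noise variance.

### 1.1 Prior and related work

Algorithms that compute the estimates for all parameters were given by Friedrich *et al.* (2008) and Storath *et al.* (2017). See Haynes *et al.* (2017), Hocking & Vargovich (2020) and Volz *et al.* (2023) for related penalized models. We know of no published sublinear bound on $M$ for (1).

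The exponent $2/3$ is familiar from convex lattice polygons. Gusfield *et al.* (1994) used a count of fractions to bound the number of optimality regions in parametric sequence alignment. Fernández-Baca *et al.* (2002) and Vinzant (2009) gave matching constructions. Our worst-case upper bound is that counting argument. Our lower bound follows the same plan of building one pattern for each fraction, but the patterns are specific to (1).

With two levels, (1) is the energy of a random-field Ising chain. For binary fields, its ground states are known to be exceptionally degenerate at parameters that correspond to $2\gamma\in\mathbb N$, and they can be described by a random walk between two barriers; see Derrida *et al.* (1978), Farhi & Gutmann (1993) and Iglói (1994). We use this description for the constant $\Gamma(2/3)$, which then arises as in the occupancy problems of Karlin (1967). Paul *et al.* (2002) study ground states of random-field Potts chains with more levels.

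Closest to our limit theorem is the work of Krishnan *et al.* (2023) on first-passage percolation. By local modifications of the weights, they show that two atoms in the weight distribution produce a dense set of singularities of the time constant as a function of a weight shift. In our one-dimensional model, the singular set can be determined exactly.

### 1.2 Contributions

All results concern unit weights and the grids specified in Section 2.

(i) We determine the set of all possible knots (Theorem 2). Three levels suffice to produce each of them.

(ii) We determine the worst-case number of knots up to an absolute constant, for up to $N$ levels (Theorem 3).

(iii) For boundedly many true jumps and i.i.d. noise satisfying assumption (A) below, we determine the order of $M$. On the line with a non-unique median, we also find the constant (Theorem 4).

(iv) In the same model, we show that the limiting jump density is a devil's staircase (Theorem 9). In particular, at every rational $\gamma\ge1$ there are, with probability tending to one, minimizers whose numbers of jumps differ by a positive fraction of $N$.

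**Table 1.** *Number of knots. The rows on noise refer to i.i.d. noise and boundedly many true jumps, and hold with probability tending to one.*

| Data | Number of knots |
|---|---|
| Non-quantized, noise with a density | $\Theta(N)$ |
| $K$ levels, worst case, $3\le K\le N$ | $\Theta(K^{1/3}N^{2/3})$ |
| Noise satisfying (A), several medians | $\Theta(N^{1/3})$; on the line $\sim\Gamma(2/3)N^{1/3}$ |
| Noise satisfying (A), unique median | $\Theta(\log^2N)$ |

### 1.3 Outline of the article

Section 2 treats arbitrary quantized data. Section 3 counts the knots of noisy signals, and Section 4 describes the limiting jump density. The proofs are collected in the Appendix.

## 2. Knots of quantized signals

The data take values in a grid $X$. This is either $\mathbb Z\subset\mathbb R$, or $\mathbb Z_K\subset\mathbb R/K\mathbb Z$ with $K\ge4$. Another grid step only rescales $\gamma$. We write $|v|=d(v,0)$. A *bond* is a pair of neighboring indices, and a *segment* of $x$ is a maximal interval on which $x$ is constant.

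### 2.1 Pinned problems

On the line and on the circle, a sum of distances to finitely many data values is concave between consecutive data values. It therefore attains its minimum at one of them. So the value of a minimizer on each segment can be replaced by a data value from that segment. In particular, restricting $x$ to $X^N$ does not change $\phi$, and from now on minimizers are $X$-valued.

The *pinned problem* on $[a,b]$ is the Potts problem on this interval with $x_a$ and $x_b$ prescribed. Its knots are defined as before. If a minimizer of (1) takes the prescribed values, its restriction solves the pinned problem and can be exchanged for any other solution. This has two consequences.

**(P1)** If some minimizer of $P_\gamma$ takes the prescribed values and $\gamma$ is a knot of the pinned problem, then $\gamma$ is a knot of $y$.

**(P2)** Suppose all minimizers of $P_\gamma$ take prescribed values at certain indices, and cut the signal at these indices into *blocks*. Then the minimizers are exactly the concatenations of minimizers of the blocks. In particular, $\gamma$ is a knot of $y$ if and only if it is a knot of some block.

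A word $u$ *realizes* $\gamma$ if $\gamma$ is a knot for the data $(0,\dots,0,u,0,\dots,0)$ pinned to zero at both ends, for all positive numbers of zeros on the two sides.

On a run of more than $2\gamma$ zeros in the data, every minimizer vanishes somewhere, since otherwise setting it to zero on the run would improve it. Together with (P1) and translation invariance, this gives:

**(P3)** Suppose $u$ realizes $\gamma$, and $y$ contains, up to an additive constant, the word $u$ with more than $2\gamma$ zeros on each side. Then $\gamma$ is a knot of $y$.

### 2.2 Location of the knots

Knots are rational, because $\phi$ is a minimum of affine functions with integer coefficients. To obtain a large denominator, we let a constant signal compete with an oscillating one, and keep them so close in cost that switching between them never pays.

Let $\gamma=p/q\ge1$ with integers $p$ and $q\ge2$, not necessarily coprime. Put $T_i=\lceil i\gamma\rceil$ for $0\le i\le q-2$, put $T_{q-1}=p$, and let $g_i=T_i-T_{i-1}$. Then $1\le g_i\le2\gamma$. Since $0\le T_i-i\gamma\le\gamma$, we also have
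$$
g_{i+1}+\dots+g_{i+r}\le(r+1)\gamma,\qquad g_1+\dots+g_{q-1}=q\gamma. \tag{2}
$$
Let $u=(U_1,-U_2,U_3,\dots,\pm U_{q-1})$, where the subwords are of one of two types:

- **Type A:** $U_i=(g_i,0,g_i)$.
- **Type B:** $U_i$ consists of $\lfloor2\gamma\rfloor$ copies of $(1,0)$, followed by $g_i$ ones.

**Lemma 1** The word of type B has length at most $6\gamma(q-1)$ and realizes $\gamma$. The word of type A realizes $\gamma$ on the line, and also on the circle if $\gamma\le K/8$.

For $\gamma<1$, the problem reduces to a matching problem on a path, and this excludes most fractions. Define
$$
\Lambda=\Big\{\tfrac12,\tfrac23,\tfrac34,\dots\Big\}\cup\big(\mathbb Q\cap[1,\infty)\big).
$$

**Theorem 2** Every knot of a signal $y\in X^N$ belongs to $\Lambda$. Conversely, every $\gamma\in\Lambda$ is realized by a word over $\{-1,0,1\}$, and hence is a knot of a signal with these three levels.

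### 2.3 The worst case

**Theorem 3** Let $y$ range over $\{0,\dots,K-1\}^N$ with $3\le K\le N$, or over $\mathbb Z_K^N$ with $4\le K\le N$. There is an absolute constant $c>0$ such that
$$
c\,K^{1/3}N^{2/3}\le\max_yM(y)\le3\,K^{1/3}N^{2/3}.
$$

## 3. Knots of noisy signals

### 3.1 The number of knots

We consider data
$$
y_n=\bar y_n+\eta_n,\qquad n=1,\dots,N. \tag{3}
$$
The signal $\bar y\in X^N$ is deterministic, may depend on $N$, and has at most $S$ jumps, with $S$ fixed. The $\eta_n$ are independent copies of a fixed $X$-valued random variable $\eta$. A *median* is a minimizer of $v\mapsto\mathbb E\,d(v,\eta)$ over $X$. We assume:

**(A)** $\mathbb E\,e^{\alpha|\eta|}<\infty$ for some $\alpha>0$; the point $0$ is a median; and $\mathbb P(\eta=k)>0$ for $k\in\{-1,0,1\}$ and for every median $k$.

From here on, $c$ and $C$ denote positive constants that depend only on $X$, $S$ and the law of $\eta$.

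**Theorem 4** Let $y$ be given by (3), assume (A), and let $N\to\infty$.

1. If the median is unique, then $c\log^2N\le M\le C\log^2N$ with probability tending to one.
2. If it is not unique, then $cN^{1/3}\le M\le CN^{1/3}$ with probability tending to one.
3. If it is not unique and $X=\mathbb Z$, then $M/N^{1/3}\to\Gamma(2/3)$ in probability.

The first case covers discrete Laplace noise and centered Gaussian noise rounded to the nearest integer. The second covers uniform noise on the circle. The third is the borderline situation in which a quantization threshold splits the noise into equal halves, as happens when centered Gaussian noise is rounded down.

**Remark 1** Quantization is essential. For data not restricted to a grid, every minimizer satisfies $d(x_n,y_n)\le2\gamma$, so it jumps at every bond where the data differ by more than $4\gamma$. If the data differ by $\gamma$ at one bond and by more than $4\gamma$ at both adjacent bonds, the two samples may be merged or kept apart at equal cost. So $\gamma$ is a knot. For i.i.d. noise with a density, this configuration occurs with positive frequency, and the resulting knots are almost surely distinct. Hence $M=\Theta(N)$ with probability tending to one.

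**Remark 2** The method of Eisner & Severance (1976) finds $\phi$, with a minimizer for each linear piece, by $\mathcal O(M+1)$ calls to a solver for fixed $\gamma$. With the $\mathcal O(KN)$ solver of Storath *et al.* (2017), this takes $\mathcal O(KN(M+1))$ time. On a fixed circular grid in case 1, that is $\mathcal O(N\log^2N)$ with probability tending to one.

### 3.2 Decomposition into blocks

To prove Theorem 4, we find many indices at which all minimizers for a whole range of parameters agree. The *gain* of a level $v$ on an interval $I$ is
$$
G_I(v)=\sum_{n\in I}\big(|\eta_n|-d(v,\eta_n)\big),\qquad G_I^*=\max_{v\in X}G_I(v). \tag{4}
$$
It is the decrease of the data term when $\bar y$ is replaced by $\bar y+v$ on $I$. The maximum $G_I^*$ is non-negative, and it is subadditive when $I$ is split into intervals.

**Lemma 5** There are $\theta,\delta\in(0,1]$ such that, for every interval $W$ and every $s\ge0$,
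$$
\mathbb P\big(G_I(v)>s-\delta|I|\text{ for some interval }I\subset W\text{ and some non-median }v\big)\le C|W|e^{-\theta s}.
$$
Moreover, $\|G_I^*\|_{L^r}\le C_r|I|^{1/2}$ for every $r\ge1$.

Fix a *scale* $t\ge1/2$. Set $m=\lceil7t/\delta\rceil$ if the median is unique, and $m=\lceil t^2+7t/\delta\rceil$ otherwise. Divide $\{1,\dots,N\}$ into consecutive *windows* of length $2m+1$; the last may be shorter. A full window is a *gate* if $\bar y$ is constant on it and
$$
G_I(v)\le t-7t|I|/m\quad\text{for all its subintervals }I\text{ and all }v\ne0. \tag{5}
$$

**Lemma 6** For $\gamma\in[t,2t]$, every minimizer equals $\bar y$ at the center of every gate. A full window on which $\bar y$ is constant is a gate with probability at least $1-e^{-ct}$ if the median is unique, and at least $c$ otherwise.

By (P2), the centers of the gates cut the problem into blocks. A block is *regular* if it lies between two gate centers and $\bar y$ is constant on it. At most $S+2$ blocks are irregular.

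**Lemma 7** Suppose the median is not unique. For each window $W$, there is a random variable $Z_W$ that bounds the number of jumps inside $W$ of every minimizer with $\gamma\ge t$. Each moment of $Z_W$ is bounded uniformly in $t$, $W$ and $N$.

**Proposition 8** Suppose the median is not unique, and let $M_t$ be the number of knots in $[t,2t)$.

- (a) $\mathbb EM_t\le C(Nt)^{1/4}$ for $t\le N^{1/3}$.
- (b) The expected number of knots in $[t,\infty)$ is at most $C(1+N/t^2)$.
- (c) $\operatorname{Var}M_t\le C(1+N/t^2)$.

So with several medians, most knots lie at parameters of order $N^{1/3}$. At this scale there are about $N/t^2\approx t$ blocks, which is also the number of available fractions with small denominator.

## 4. The limiting jump density

Let $J^-(\gamma)$ and $J^+(\gamma)$ be the smallest and the largest number of jumps of a minimizer. These are the one-sided derivatives of $\phi$. Let $\nu_N$ be the measure with mass $J^+(\gamma)-J^-(\gamma)$ at each knot $\gamma$, so that $J^-(\gamma)=\nu_N((\gamma,\infty))$.

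**Theorem 9** Let $y$ be given by (3) and assume (A). There is a finite measure $\nu$, depending only on $X$ and the law of $\eta$, such that $\|\nu_N/N-\nu\|_{TV}\to0$ in probability. This measure is purely atomic, and its set of atoms is exactly $\Lambda$.

Thus $J^-(\gamma)/N$ converges, uniformly in $\gamma$ and in probability, to a pure jump function with a step at every point of $\Lambda$. For such $\gamma$, the ratio $(J^+(\gamma)-J^-(\gamma))/N$ has a positive limit. With an integer parameter, measured in grid steps, the limiting density of detected jumps therefore depends on how the solver breaks ties. With an irrational parameter, all minimizers have the same number of jumps.

## 5. Conclusion

We have located and counted the knots of the least absolute values Potts estimator for quantized data with unit weights. On a fixed grid with at least three levels, their number has order $N^{2/3}$ in the worst case. Under (A) and with boundedly many true jumps, it has order $\log^2N$ or $N^{1/3}$, according to whether the noise has one median or several.

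We have not shown that $M/\log^2N$ converges in the first case, nor that $M/N^{1/3}$ converges on the circle. Noise with polynomial tails is also not covered.

## Appendix. Proofs

*Proof of Lemma 1.* The length bound follows from $g_i\le2\gamma$. Define gains by (4), with the data in place of $\eta$. The value of a pinned signal, minus that of the zero signal, is $\gamma$ times its number of jumps minus the sum of the gains of its segments.

Put $\lambda=1$, $a_i=g_i$ for type A, and $\lambda=\lfloor2\gamma\rfloor$, $a_i=1$ for type B. In both cases:

- $U_i$ has length greater than $2\lambda$, and its entries are $0$ and $a_i$.
- The level $a_i$ gains at most $g_i$ on any subinterval of $U_i$, and exactly $g_i$ on all of $U_i$.
- Any positive level $v$ among the $a_j$ gains at most $\lambda v$ on any subinterval of $U_i$.

On the circle, all data lie in $[-K/4,K/4]$, where distances are those of the line.

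The signal that equals $\pm a_i$ on the $i$th subword, with the sign of that subword, and vanishes elsewhere has $q$ jumps and total gain $q\gamma$. It ties with the zero signal, so it suffices to show that the zero signal is a minimizer.

Choose a pinned minimizer with as few non-zero entries as possible. Each of its non-zero segments has positive gain, since otherwise it could be set to zero. By Section 2.1, we may assume that the value of each such segment occurs among its data.

Consider a segment of level $v>0$; negative levels are symmetric. Every sample outside the positive subwords contributes $-v$ to its gain. If it met $j+1\ge2$ positive subwords, it would cover $j$ negative ones, and its gain would be at most $(j+1)\lambda v-j(2\lambda+1)v<0$. So it meets exactly one positive subword $U_i$, which we call its own. Then $v=a_i$, its gain is at most $g_i$, and fewer than $\lambda$ of its samples lie outside $U_i$.

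Adjacent non-zero segments have different values, hence different own subwords. These subwords are consecutive, because a subword between them would have length less than $2\lambda$. By (2), a maximal non-zero stretch with $r$ segments therefore gains at most $(r+1)\gamma$. It also causes $r+1$ jumps, so the minimizer is no better than the zero signal. □

*Proof of Theorem 2.* Knots are rational, and Lemma 1 realizes every rational $\gamma\ge1$. So let $\gamma<1$, and let $x$ be a minimizer.

Consider a maximal run of $k$ indices on which $x\neq y$. Resetting $x$ to $y$ there saves $D\ge k$ in the data term and adds $j\le k+1$ jumps. Minimality gives $\gamma j\ge D$, so $j=k+1$ and $D=k$. Thus the run has two neighbors, $x$ is constant on the run together with these neighbors, and the data there have the form
$$
(v,\ v\pm1,\ v\mp1,\ v\pm1,\ \dots,\ v)
$$
with $k$ inner entries. Call such an interval a *wiggle* of order $k$. Flattening it to the value $v$ changes the functional by $k-\gamma(k+1)$.

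The data differ by one across the first and last bond of a wiggle, and by two across its other bonds. Here we use $K\ge4$ on the circle. A wiggle therefore joins two consecutive bonds of difference one, and the wiggles are the edges of a union of paths whose vertices are these bonds. A family of wiggles has no common bonds exactly when it is a matching. Every matching can be flattened simultaneously, and we have just seen that every minimizer arises in this way.

Take two optimal matchings that give different numbers of jumps. Each component of their symmetric difference is an alternating path and can be switched in either matching, so switching it does not change the functional. Suppose it changes the number of wiggles by $\Delta r\in\{-1,0,1\}$ and their total order by $\Delta k$. Then $(1-\gamma)\Delta k=\gamma\Delta r$. For some component, the change $-(\Delta k+\Delta r)$ in the number of jumps is non-zero, which forces $\Delta r\ne0$. Hence $\gamma/(1-\gamma)=|\Delta k|$ is a positive integer, and $\gamma\in\Lambda$.

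The same description of minimizers holds if the end values are pinned to the data. The word $(1,-1,1,\dots)$ of length $k$, surrounded by zeros, contains exactly one wiggle. It therefore realizes $k/(k+1)$. The final assertion follows from (P3). □

*Proof of Theorem 3.* At the $i$th knot, the slope of $\phi$ falls by an integer $q_i\ge1$ and its intercept rises by an integer $p_i\ge1$. The knot equals $p_i/q_i$, so the pairs $(p_i,q_i)$ are distinct. Also $\sum q_i\le N$ and $\sum p_i\le KN$.

Let $R=(N/K)^{1/3}$. At most $KR^2$ pairs satisfy both $q_i\le R$ and $p_i\le KR$, and each of these two conditions fails at most $N/R$ times. This gives the upper bound.

For the lower bound we may assume that $N$ is large, since a non-constant signal has a knot. Let $Q=\lceil2R\rceil$ and let $A\ge2$ be an integer. By the standard estimate for sums of Euler's totient function, $[1,A]$ contains at least $cAQ^2$ reduced fractions with denominators between $2$ and $Q$.

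If $K<16$, take $A=2$. Concatenate as many of the corresponding words of type B as fit, each with five zeros on both sides, and fill up with zeros. Each padded word has length at most $12Q$, and (P3) applies to it.

If $K\ge16$, take $A=\lfloor K/8\rfloor$ and use words of type A. Put three zeros before, between and after them, and again fill up with zeros. Each word with its separator has length at most $3Q$, and all values lie in $[-K/4,K/4]$.

We claim that a non-zero data level $v$ has negative gain on every interval that contains the middle zero of a separator. On either side of that zero, the first sample contributes $-|v|$. Each triple of the same sign as $v$ contributes at most $|v|$, and any two such triples are separated by at least three samples that contribute $-|v|$ each. So each side contributes at most zero, and the middle contributes $-|v|$, as claimed. A minimizer with values among the data therefore vanishes at all these middle zeros, and (P1) applies to every word.

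In both cases we obtain at least $c\min(KQ^2,N/Q)\ge c'K^{1/3}N^{2/3}$ knots. On the line, a translation moves the values into $\{0,\dots,K-1\}$. □

*Proof of Lemma 5.* We first find $\theta,\delta$ such that, for all non-medians $v$,
$$
\mathbb E\exp\big(\theta(|\eta|-d(v,\eta))\big)\le e^{-2\theta\delta|v|}. \tag{A.1}
$$
We have $|\eta|-d(v,\eta)\le2|\eta|-|v|$, and $\mathbb E e^{2\theta|\eta|}\le e^{C_0\theta}$ for small $\theta$. This gives (A.1) for $|v|\ge2C_0$ and $\delta\le1/4$. For each of the finitely many other non-medians, the left side has negative derivative at $\theta=0$. So (A.1) holds if we choose first $\theta$ and then $\delta$ small enough.

Markov's inequality now gives
$$
\mathbb P\big(G_I(v)>s-\delta|I|\big)\le e^{-\theta s}e^{-\theta\delta|v||I|}.
$$
Summing over $v$ and $I\subset W$ proves the first claim. Summing over $v$ alone shows that the positive part of the largest non-median gain on $I$ has bounded moments. There are finitely many medians, and their gains are sums of bounded centered independent variables. Hoeffding's inequality completes the proof. □

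The next proofs use the following observation when the median is not unique. Let $z(k)$ be the vector with coordinates $|k|-d(v,k)$, indexed by the non-zero medians $v$. The vector $z(\eta)$ is bounded and centered, so it takes values in the range $V$ of its covariance matrix. By (A), $z(k)\in V$ for every median $k$. Donsker's theorem and the full support of Brownian motion in $V$ give:

**(T)** Let $f:[0,T]\to V$ be continuous with $f(0)=0$, and let $\varepsilon>0$. For all large $t$, the probability that
$$
\Big\|\sum_{n\le j}z(\eta_n)-tf(j/t^2)\Big\|_\infty<\varepsilon t\quad\text{for all }j\le Tt^2
$$
is bounded below by a positive constant.

*Proof of Lemma 6.* Suppose a minimizer $x$ differs from $\bar y$ at the center of a gate. Let $I$ be the maximal interval in the gate that contains the center and on which $x\ne\bar y$. Suppose $x$ has $r$ constant pieces on $I$. By (5), resetting $x$ to $\bar y$ on $I$ lowers the data term by at least $7t|I|/m-rt$.

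If $I$ contains neither end of the gate, the reset removes $r+1$ jumps and is a strict improvement. Otherwise $|I|>m$, and the number of jumps falls by at least $r-3$. The improvement then exceeds $7t-rt+(r-3)\gamma\ge t$. Both cases contradict minimality.

For the probability bounds, note that $7t/m\le\delta\le1$. So (5) holds if $\eta$ vanishes on the window, which settles bounded $t$. For large $t$, Lemma 5 shows that (5) fails for some non-median with probability at most $Cme^{-\theta t}$. This finishes the case of a unique median.

In the other case, apply (T) with $f(s)=7sz(0)$, $T=3$ and $\varepsilon=1/2$. On the resulting event, $G_I(v)\le t-7|I|/t$ for all non-zero medians $v$. Since $m\ge t^2$, this implies (5) for these $v$. □

*Proof of Lemma 7.* Suppose a minimizer has $j>S+2$ jumps inside $W$. Its jumps and those of $\bar y$ divide $W$ into at most $j+S+1$ intervals $I$. Comparing with the signal reset to $\bar y$ on $W$ gives $(j-S-2)t\le\sum_IG_I^*$. Using $a\le\frac12+8a^4$ for $a\ge0$, we obtain
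$$
j\le3S+5+16\,t^{-4}\sum_I(G_I^*)^4.
$$
Let $\mathcal D_k$ be the $k$th generation of dyadic subintervals of $W$, down to single indices. It has at most $2^k$ members, each of length at most $Cm2^{-k}$. Each $I$ is a disjoint union of dyadic intervals, with at most two from each generation. By subadditivity, Hölder's inequality and the disjointness of the intervals $I$,
$$
j\le Z_W:=3S+5+Ct^{-4}\sum_k2^{k/2}\sum_{D\in\mathcal D_k}(G_D^*)^4.
$$
By Lemma 5,
$$
\|Z_W\|_{L^r}\le C+C_rt^{-4}\sum_k2^{3k/2}(m2^{-k})^2,
$$
which is bounded because $m\le Ct^2$. □

*Proof of Proposition 8.* For a window $W$, let $Q_W$ be the sum of $Z_{W'}+1$ over all windows $W'$ from the nearest gate strictly to the left of $W$ to the nearest gate strictly to its right. If there is no such gate, use the end of the signal.

Windows are independent, and at most $S+1$ of them are short or contain a jump of $\bar y$. By Lemma 6, the number of summands has a geometric tail. By Lemma 7 and the Cauchy–Schwarz inequality, each moment of $Q_W$ is uniformly bounded.

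For $\gamma\in[t,2t]$, the quantity $Q_W$ bounds the number of jumps of a minimizer on any block that meets $W$. It therefore bounds both the number of knots of that block in $[t,2t)$ and their denominators. There are at most $1+N/t^2$ windows.

(a) Put $R=(N/t^3)^{1/8}\ge1$. The interval $[t,2t)$ contains at most $3tR^2$ fractions with denominator at most $R$. Every other knot belongs to a block that starts in a window with $Q_W>R$, and at most two blocks start in each window. The expected number of these knots is at most
$$
2\sum_W\mathbb EQ_W^7/R^6\le CNt^{-2}R^{-6}=CtR^2.
$$
Finally, $tR^2=(Nt)^{1/4}$.

(b) The number of knots in $[t,\infty)$ is at most $J^+(t)\le\sum_W(Z_W+1)$.

(c) Resample the noise in $W$, and let $Q_W'$ be the new value of $Q_W$. The other gates persist, and only the pinned problem between the two nearest ones changes. So $M_t$ changes by at most $Q_W+Q_W'$. The claim follows from the Efron–Stein inequality, which bounds the variance by half the sum of the expected squared changes. □

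*Proof of Theorem 4.* By Theorem 2, there are no knots below $1/2$. We cover $[1/2,\infty)$ by the intervals $[t,2t)$ with dyadic $t=2^k$, $k\ge-1$.

**Step 1: unique median, upper bound.** For suitable constants, the following hold together with probability tending to one.

- $G_I^*\le H:=C_1\log N$ for all intervals $I$. This is Lemma 5.
- At every dyadic scale $t\le2H$, all blocks have length at most $C_2\log N$. Indeed, windows have length $\mathcal O(t)$, and by Lemma 6, $j$ consecutive windows all fail to be gates with probability at most $e^{-ct(j-S-1)}$.
- $\sum_{n\in I}|\eta_n|\le C_3\log N$ whenever $|I|\le C_2\log N$. This follows from the exponential moment.

For $\gamma\ge2H$, comparison with $\bar y$ shows that a minimizer with $j$ jumps satisfies $\gamma j\le\gamma S+(j+S+1)H$. Hence $j\le3S+1$, and at most $3S+1$ knots lie in $[2H,\infty)$.

On a regular block, comparison with the constant $\bar y$ bounds the data term of every minimizer by $C_3\log N$. Its knots are therefore fractions $p/q$ with $p\le C_3\log N$ and $q\le C_2\log N$. There are $\mathcal O(\log^2N)$ such fractions, for all blocks and scales together.

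The irregular blocks contribute $\mathcal O(\log N)$ knots at each of $\mathcal O(\log\log N)$ scales.

**Step 2: unique median, lower bound.** Let $Q=\lfloor c_1\log N\rfloor$. The interval $[1,2]$ contains at least $cQ^2$ reduced fractions with denominators between $2$ and $Q$. Their words of type B, with five zeros on each side, have length at most $12Q$.

For small $c_1$, each padded word occurs in the noise at a given position with probability at least $N^{-1/2}$. There are at least $cN/Q$ disjoint positions on which $\bar y$ is constant. So all these words occur with probability tending to one, and (P3) completes part 1.

**Step 3: several medians, upper bound and concentration.** Let $\varepsilon\in(0,1)$. By Proposition 8(a) and (b), the dyadic scales outside $[\varepsilon N^{1/3},N^{1/3}/\varepsilon]$ contribute at most $C(1+\varepsilon^{1/4}N^{1/3})$ knots in expectation.

For fixed $\varepsilon$, boundedly many scales remain. Each contributes $\mathcal O(N^{1/3})$ knots in expectation, with standard deviation $\mathcal O(N^{1/6})$. Hence
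$$
\mathbb EM\le CN^{1/3},\qquad\mathbb E|M-\mathbb EM|=o(N^{1/3}). \tag{A.2}
$$
It remains to bound $\mathbb EM$ from below, and to find its asymptotics on the line.

**Step 4: several medians, lower bound.** Let $t=N^{1/3}$, let $b\ne0$ be a median, and put $\varepsilon=1/(20|b|)$. Consider three consecutive full windows on which $\bar y$ is constant, say zero.

Prescribe a path that has increments $7z(0)/t$ per sample on the outer windows, and that moves linearly by $3t\,z(b)/|b|$ across the middle window. Let $E$ be the event that the partial sums of $z(\eta_n)$ stay within $\varepsilon t$ of this path, and that $G_I(v)\le2\varepsilon t-\delta|I|$ for all subintervals $I$ and non-medians $v$. After rescaling, the path converges uniformly to a fixed piecewise linear one. So (T) and Lemma 5 give $\mathbb P(E)\ge c$ for large $N$.

On $E$, the outer windows are gates. Let $H$ be the largest gain of the level $b$ on an interval strictly between their centers. The path gives three estimates:

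- $|H-3t|\le2\varepsilon t$.
- A level $v\neq b$ gains at most $3t(1-1/|b|)+2\varepsilon t\le H$ on any interval.
- Any $r$ disjoint segments gain at most $3t+2\varepsilon rt$ in total.

Take $\gamma=H/2\in[t,2t]$. A non-zero stretch with one segment gains at most $2\gamma$. A stretch with $r\ge2$ segments gains less than $(r+1)\gamma$. So the zero signal solves the pinned problem between the two centers, and it ties with the best single segment of level $b$. Thus $H/2$ is a knot of $y$.

On $E$, the interval that attains $H$ contains the central third of the middle window. Otherwise it would miss an outer third and gain at most $(2+2\varepsilon+o(1))t$.

Let $H'$ be the maximum restricted to intervals that contain this central third, so that $H'=H$ on $E$. It is the sum of the gain on the central third and an independent variable. That gain is a sum of at least $ct^2$ non-degenerate i.i.d. integers, so each of its point probabilities is at most $C/t$ by the Kolmogorov–Rogozin inequality. Therefore $\pi_h=\mathbb P(E,\,H'=h)$ satisfies $\pi_h\le C/t$ and $\sum_h\pi_h\ge c$.

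There are $n$ disjoint triples of windows of this kind, with $ct\le n\le Ct$, and they are independent. Since $n\pi_h\le C$,
$$
\mathbb EM\ge\sum_h\big(1-(1-\pi_h)^n\big)\ge cn\sum_h\pi_h\ge c'N^{1/3}.
$$
With (A.2), this proves part 2.

**Step 5: the line, reduction to two levels.** By (A), and after a reflection if necessary, the medians are $0$ and $1$. The variables $s_n=|\eta_n|-|\eta_n-1|$ are then independent fair signs. We compare (1) with the auxiliary problem
$$
\min\Big\{\gamma\|\nabla x\|_0-\sum_{n=1}^Ns_nx_n:\ x_1,\dots,x_N\in\{0,1\},\ x_0=x_{N+1}=0\Big\}. \tag{A.3}
$$
The proofs of Lemmas 6 and 7 only reset a minimizer to the reference signal inside a window. They therefore apply to (A.3), with reference signal zero and with the same gates and variables $Z_W$.

Fix $\varepsilon$ and a dyadic scale $t\in[\varepsilon N^{1/3},N^{1/3}/\varepsilon]$. Apply Lemma 5 to $\eta$ and to $\eta-1$; its proof uses only the exponential moment and the fact that zero is a median. For large $N$, with probability at least $1-N^{-2}$,
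$$
G_I(v)<t\quad\text{and}\quad G_I(v)-G_I(1)<t\qquad\text{for all }I\text{ and all }v\notin\{0,1\}.
$$
On this event, a minimizer with $\gamma\in[t,2t]$ satisfies $x-\bar y\in\{0,1\}$ on every regular block. Otherwise take a maximal stretch of $r$ segments that violate this, and give it the value of its left neighbor. This removes at least $r$ jumps and raises the data term by less than $rt$.

So the regular blocks have the same knots in $[t,2t)$ for (1) and for (A.3). In either problem, the irregular blocks contribute $\mathcal O(1)$ knots in expectation, by the moment bounds on $Q_W$.

**Step 6: the line, the constant.** Put $h=2\gamma$. Let $B^n(v)$ be the minimal cost in (A.3) up to index $n$, given $x_n=v$, and let $w_n=\gamma+B^n(0)-B^n(1)$. The Viterbi recursion becomes
$$
w_n=\min\big(h,\max(0,w_{n-1})\big)+s_n,\qquad w_0=0.
$$
Backtracking from $x_{N+1}=0$ produces all minimizers by the following rules.

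- If $w_n<0$, then $x_n=0$. If $w_n>h$, then $x_n=1$.
- If $0<w_n<h$, then $x_n=x_{n+1}$.
- If $w_n=0$, then $x_n\in\{x_{n+1},0\}$. If $w_n=h$, then $x_n\in\{x_{n+1},1\}$.

The times at which $w$ leaves $[0,h]$ divide the indices into *cycles*, and $x$ is forced at the ends of each cycle. A cycle is a simple random walk that starts at one endpoint of $[0,h]$ and stops on leaving this interval. We continue the signs beyond $N$, so that the cycles form an infinite sequence, i.i.d. up to reflection.

Say that a cycle makes a *round trip* if it visits the other endpoint and afterwards its starting point. This requires $h\in\mathbb N$. By the rules, the number of jumps in a cycle without a round trip is determined: it is zero if the forced end values agree, and one otherwise. A round trip allows two further jumps.

Let $\mathcal H$ be the set of $h$ for which some cycle completed by time $N$ makes a round trip. If $h\in\mathcal H$, then $h/2$ is a knot of (A.3).

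Conversely, let $h/2\in[t,2t)$ be a knot of a regular block. By (5), the signs in the right half of a gate sum to at most $-6t<-h$, so a cycle ends there. The block is therefore covered by completed cycles, and $h\in\mathcal H$.

Combining this with Step 5, and using $M\le N$ on the exceptional event, we obtain
$$
\mathbb EM_t=\sum_{h\in\mathbb N,\ 2t\le h<4t}\mathbb P(h\in\mathcal H)+\mathcal O(1).
$$
By the gambler's ruin formulas, a cycle makes a round trip with probability $(h+1)^{-2}$, and its length $\tau$ has mean $h+1$. The mean exit time from any starting point is at most $(h+2)^2/4$, so the Markov property gives $\mathbb E\tau^2\le2\,\mathbb E\tau\,(h+2)^2/4=\mathcal O(h^3)$.

By Chebyshev's inequality, the number of cycles completed by time $N$ is $(1+o(1))N/h$ in probability, uniformly in the present range of $h$. The event $h\in\mathcal H$ is thus sandwiched, up to probability $o(1)$, between the events that a round trip occurs among the first $(1\pm o(1))N/h$ cycles. Hence
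$$
\mathbb P(h\in\mathcal H)=1-e^{-N/h^3}+o(1)
$$
uniformly. We sum over the scales, use Step 3, and let $\varepsilon\to0$. This gives
$$
\frac{\mathbb EM}{N^{1/3}}\longrightarrow\int_0^\infty\big(1-e^{-u^{-3}}\big)\,du=\Gamma(2/3).
$$
Part 3 now follows from (A.2). □

*Proof of Theorem 9.* Fix an integer $m$, and divide the indices into windows of length $2m+1$. Suppose that $\eta$ vanishes and $\bar y$ is constant on a window. For $\gamma<m/2$, every minimizer equals $\bar y$ somewhere on each side of the center, as in (P3). It then equals $\bar y$ between these two points, and in particular at the center.

The noise patterns between consecutive centers of noise-free windows are i.i.d., with finite mean length. Each pattern defines a problem pinned to zero, and hence a knot measure defined like $\nu_N$. This measure is supported on $\Lambda$, since by (P1) and (P3) its knots are knots of the pattern padded with sufficiently many zeros. Its mass is at most the length of the pattern.

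By (P2), the restriction of $\nu_N$ to $(0,m/2)$ is the sum of these measures, except for boundedly many stretches that meet a jump of $\bar y$ or an end of the signal. Those stretches have total length $o(N)$ in probability, so they contribute mass $o(N)$. The law of large numbers in $\ell^1(\Lambda)$ shows that $\nu_N/N$ converges in total variation on $(0,m/2)$, in probability, to a deterministic measure supported on $\Lambda$. The limits for different $m$ are consistent and define $\nu$.

Comparison with $\bar y$ gives
$$
\nu_N([m/2,\infty))=J^+(m/2)\le S+\frac2m\sum_n|\eta_n|.
$$
After division by $N$, the right side tends to $2\,\mathbb E|\eta|/m$. Letting $m\to\infty$ proves convergence on all of $(0,\infty)$.

Finally, let $\gamma\in\Lambda$. By Theorem 2, some word over $\{-1,0,1\}$ realizes $\gamma$. Choose $m>2\gamma$ so large that this word fits into one window. By (A), a pattern consists of this word and zeros with positive probability. Hence $\nu(\{\gamma\})>0$. □
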